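# On interaction order, information pooling and adaptability in nonparametric function estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator in the Gaussian sequence model has pool size $h$ and order $d$ if each of its coordinates is a sum of functions of at most $d$ observations, all taken from a set of at most $h$ observations. We determine the adaptive rate of convergence over Besov bodies for every pair $(h,d)$. The lower bound holds on every interval of smoothness indices. One estimator attains it over all Besov bodies, apart from a factor of order at most $\log\log n$ at a single smoothness index when $p<2$. Over an open interval of Sobolev bodies, rate-optimal adaptation is possible if and only if
$$d^2\log\{e+\min(h,n)/\log n\}\gtrsim(\log n)^2 .$$
Thus order $\sqrt{\log n}$ is necessary and, with large pools, sufficient, although a blockwise rule needs blocks of length $\log n$. For fixed order and unrestricted pools we also find the exact asymptotic minimax risk over a given Besov body under polynomial superefficiency at the origin. It equals the corresponding risk of separable rules divided by $(2d-1)^2$.

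## 1. Introduction

Unknown smoothness costs a logarithmic factor in estimating a function at a point (Lepski [14], Brown and Low [3]). Under integrated squared error this cost can be avoided, for example by block thresholding [5, 8, 10] or by empirical Bayes methods [19]. Cai [6] asked what makes this possible and identified information pooling as the reason. He showed that separable rules are not rate-adaptive. He also showed that adaptation between smoothness $\alpha$ and a higher smoothness fails if each coefficient is estimated from $o((\log n)^{2\alpha/(1+2\alpha)})$ observations. For $p\ge2$, blocks of length $\log n$ suffice. A survey is given in [7].

The number of observations used says nothing about how they are combined. A linear smoother may use all of the data for each coefficient. So may a sum of pairwise terms, or a large ensemble of estimators with short blocks. The bound in [6] does not apply to these rules. It leaves open how many observations must *interact* in an adaptive estimator, and whether looking at more observations can make up for weaker interaction.

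This paper answers both questions. We describe an estimator by the size $h$ of its pools and by the order $d$ of its interactions. The setting of [6] is the case $d=h$.

After the definitions in Section 2, Section 3 treats rules of low order with unrestricted pools. No rule of bounded order is rate-adaptive. Pairwise interactions nevertheless divide the cost of superefficiency by exactly $9$, triple interactions by $25$, and so on.

The main results are in Section 4. We give a lower bound for all $(h,d)$ and construct an estimator that attains it, with the one exception noted in the abstract. This yields a necessary and sufficient condition for adaptation over any open interval of smoothness indices. With unrestricted pools the critical order is $(\log n)^{\alpha/(2s)}$, where $s=\alpha+\frac12-\frac1p$. It is $\sqrt{\log n}$ for Sobolev bodies and $(\log n)^{\alpha/(1+2\alpha)}$ for Hölder bodies. For $p<2$ it can be an arbitrarily large power of $\log n$. Section 5 considers superefficiency at a fixed point, and the proofs are in Section 7.

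Several ideas come from elsewhere. The order of a function is the order of its Hoeffding decomposition [11]. Under the name coordinate degree, it was proposed by Hopkins [12] and studied by Kunisky [13] for hypothesis testing. Our lower bounds combine the change of measure in [3] with the symmetrization argument of Minsky and Papert [16] and a form of Lorentz's theorem on incomplete polynomials [15]. The square root has the same origin as the approximate degree of the OR function (Nisan and Szegedy [17]). Lemma 3 adapts the idea of Sherstov's extension theorem [18].

## 2. Notation and definitions

We observe
$$y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad j\ge1,\quad 1\le k\le 2^j,$$
with independent standard normal $z_{j,k}$. A generic index $(j,k)$ is written $i$. Put $R(\delta,\theta)=E\|\delta-\theta\|_2^2$ and $R(\delta,\mathcal F)=\sup_{\theta\in\mathcal F}R(\delta,\theta)$.

For $0<p,q\le\infty$ and $M>0$, the Besov body $B^\alpha_{p,q}(M)$ consists of the $\theta$ for which the sequence $(2^{js}\|\theta_{j\cdot}\|_p)_j$ has $\ell^q$ norm at most $M$. Here
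$$s=\alpha+\tfrac12-\tfrac1p .$$
We always assume $\alpha>0$ and $s>0$. Sobolev bodies have $p=q=2$ and Hölder bodies have $p=q=\infty$. The minimax risk is of order $n^{-2\alpha/(1+2\alpha)}$ [9], and an estimator attaining this order is called rate-optimal. We write $L=\log n$ and take $n\ge8$.

A function has *order at most $d$* if it is a finite sum of measurable functions, each depending on at most $d$ observations. For $1\le d\le h\le\infty$ with $d$ finite, let $\mathcal E(h,d)$ be the class of estimators of the form
$$\delta_i(y)=\sum_{S\subset G_i,\ |S|\le d}f_{i,S}(y_S),\qquad G_i\text{ finite},\quad |G_i|\le h .$$
The pools $G_i$, the functions $f_{i,S}$ and the numbers $h,d$ may depend on $n$. The pools may extend over several resolution levels, and the functions are otherwise unrestricted.

Separable rules belong to $\mathcal E(1,1)$. A linear combination of $m$ blockwise estimators with blocks of length $d$ belongs to $\mathcal E(md,d)$. Polynomials of degree $d$ and sums of decision trees of depth $d$ have order at most $d$.

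## 3. Rules of low order

### 3.1. The cost of superefficiency

Fix $B=B^\alpha_{p,q}(M)$ and $r\in(2\alpha/(1+2\alpha),1)$, and put $\gamma=r-2\alpha/(1+2\alpha)$. Define
$$\mathcal R_n(d)=\inf\{R(\delta,B):\ \delta\in\mathcal E(\infty,d),\ R(\delta,0)\le n^{-r}\},$$
$$U_n=\sup_{\theta\in B}\sum_i\min\{\theta_i^2,\ 2\gamma L/n\}.$$
The quantity $U_n$ is of order $(L/n)^{2\alpha/(1+2\alpha)}$. Any estimator that is rate-optimal over a smoother body satisfies the constraint for a suitable $r$ and all large $n$. The analogous problem for one normal mean goes back to Bickel [1].

**Theorem 1.** *Uniformly over $1\le d\le\log n$,*
$$(1-o(1))\frac{U_n^{1/2}}{2d-1}\ \le\ \mathcal R_n(d)^{1/2}\ \le\ (1+o(1))\frac{U_n^{1/2}}{2d-1}+C\left\{n^{-2\alpha/(1+2\alpha)}L^{(1-p/2)_+}\right\}^{1/2}.$$
*In particular, for every fixed $d$,*
$$\mathcal R_n(d)=(1+o(1))\,\frac{U_n}{(2d-1)^2}.$$
*For $d=1$ the upper bound is attained by a separable rule.*

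So a rule of bounded order cannot be rate-optimal over two Besov bodies of different smoothness, however large its pools are. Additive rules gain nothing asymptotically over separable rules in this problem.

### 3.2. Reasons for the square root

The following explanation is heuristic. Suppose that a fraction $\epsilon$ of the coefficients at some level equal a small multiple of $\sqrt{L/n}$, and that the others vanish. A rule that does well at the origin must set an isolated coefficient of this size nearly to zero. It can retain the coefficient only after finding others like it.

A pool of size $h$ is unlikely to contain another one unless $\epsilon\gtrsim1/h$. For a rule of order $d$, the mean fraction retained is a polynomial of degree at most $d$ in $\epsilon$. This polynomial is near $0$ at $\epsilon=0$, and good performance at all larger $\epsilon$ keeps it bounded on $[0,1]$. Such a polynomial can rise to $1$ over a distance of order $1/d^2$, and no faster.

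Hence order $d$ can be worth as much as a block of length $d^2$. The polynomial must be evaluated at a statistic with little noise, and this is why the pool has to be large.

## 4. Information pooling and adaptability

Put
$$\ell=\log\Big(e+\frac{h\wedge n}{L}\Big),\qquad \lambda=\max\Big\{\ell,\frac Ld\Big\},$$
so that $1\le\lambda\le L$. Define
$$\Gamma_n(\alpha)=1+\frac{L^\alpha}{(h\wedge d^2)^{s}}+\lambda^{\alpha-2s}\Big(\frac Ld\Big)^{2s},\qquad \psi_n(\alpha)=n^{-2\alpha/(1+2\alpha)}\,\Gamma_n(\alpha)^{2/(1+2\alpha)}.\tag{1}$$

### 4.1. A lower bound on pool size and order

**Theorem 2.** *Fix $p,q,M$, an interval $[a,b]$ of smoothness indices, and $r>2b/(1+2b)$. There is $c>0$ with the following property. Let $h,d$ be arbitrary sequences, and let $\delta\in\mathcal E(h,d)$ satisfy $R(\delta,0)\le n^{-r}$ for all large $n$. Then for every interval $I\subset[a,b]$ of positive length,*
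$$\liminf_{n\to\infty}\ \sup_{\alpha\in I}\ \frac{R(\delta,B^\alpha_{p,q}(M))}{\psi_n(\alpha)}\ge c.\tag{2}$$
*Moreover, $\limsup_n R(\delta,B^\alpha_{p,q}(M))/\psi_n(\alpha)\ge c/2$ for all $\alpha\in[a,b]$ outside a meagre set. Both statements also hold along any subsequence.*

In particular, no estimator in $\mathcal E(h,d)$ has maximum risk $o(\psi_n(\alpha))$ for every $\alpha$ in an interval.

**Remark 1.** The interval cannot be replaced by a single $\alpha$. For $p=2$ and $h=\infty$, Theorem 1 shows that $d\asymp L^{\alpha/(1+2\alpha)}$ allows rate-optimality over one known body together with risk $n^{-r}$ at the origin. For this $d$, however, $\Gamma_n(\alpha)\to\infty$.

### 4.2. The lower bound is attained

Our estimator divides the range of $ny_i^2$ into bands. A coefficient falling in a given band is multiplied by $1-g$, where the *gate* $g$ is a function of low order of the observations in a block containing $i$. The gate is near $1$ when the block looks like noise in that band, and small when the band carries much signal.

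In the low bands, $g$ is a polynomial in the frequency of the band over the whole pool. In the high bands, $g$ imitates block thresholding on a block that can be much longer than $d$. The full definition is in Section 7.4. We call the resulting estimator $\delta^*$.

**Theorem 3.** *The estimator $\delta^*$ belongs to $\mathcal E(h,d)$ and depends only on $n,h,d$. It satisfies $R(\delta^*,0)\le C/n$. For every Besov body with $\alpha\ne2s$ and all large $n$,*
$$R(\delta^*,B^\alpha_{p,q}(M))\le C\,\psi_n(\alpha),\tag{3}$$
*where $C$ does not depend on $n,h,d$. If $\alpha=2s$, that is, $p<2$ and $\alpha=2/p-1$, then (3) holds after the last term of $\Gamma_n$ is multiplied by $\{\log(eL/\lambda)\}^{(1+2\alpha)/2}$.*

### 4.3. The amount of pooling needed

**Corollary 1.** *Fix $p,q,M$ and an open interval $I$ of smoothness indices. Some estimator in $\mathcal E(h,d)$ is rate-optimal over $B^\alpha_{p,q}(M)$ for every $\alpha\in I$ if and only if $\Gamma_n(\alpha)=O(1)$ for every $\alpha\in I$. In particular:*

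*(i) for $p=2$, the condition is $d^2\ell\gtrsim(\log n)^2$;*

*(ii) for $h=\infty$, the condition is $d\gtrsim(\log n)^{\alpha/(2s)}$ for every $\alpha\in I$.*

For $p=2$ the rate (1) simplifies to
$$\psi_n(\alpha)\asymp\left[\frac1n\left(1+\min\Big\{\frac Ld,\ \frac{L^2}{d^2\ell}\Big\}\right)\right]^{2\alpha/(1+2\alpha)}.\tag{4}$$
A larger pool therefore leaves the rate unchanged until $d\ell$ exceeds $\log n$. The smallest order that permits adaptation for $p=2$ is as follows, with $c>0$ fixed.

| Pool size $h$ | Order $d$ needed |
|---|---|
| $\log n$ | $\log n$ |
| $(\log n)^{1+c}$ | $\log n/\sqrt{\log\log n}$ |
| $n^c$ or more | $\sqrt{\log n}$ |

For $p<2$ the exponent in (ii) is unbounded as $s\downarrow0$. Adaptation over the whole Besov scale thus requires $d$ to grow faster than every power of $\log n$, whatever the pool size.

## 5. Superefficiency at a fixed point

Superefficiency at fixed points of a function class was studied by Brown, Low and Zhao [4]. Cai [6] proved that the BlockJS estimator is superefficient at every point when $p\ge2$ and $q<\infty$. The same holds at the smallest order that permits adaptation.

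**Theorem 4.** *Let $q<\infty$ and $\alpha\neq2s$. Then $R(\delta^*,\theta)=o(\psi_n(\alpha))$ for every fixed $\theta\in B^\alpha_{p,q}(M)$.*

For example, take $h=\infty$ and $d=\lceil\sqrt{\log n}\,\rceil$. Then $\delta^*$ is rate-optimal over every Sobolev body and superefficient at each of its points.

## 6. Concluding remarks

Adaptation requires both a number of observations to be consulted and a number to be combined nonlinearly. Formula (1) gives the exchange between the two. For Sobolev bodies the first number must be at least of order $\log n$, while the second can be as small as $\sqrt{\log n}$.

Both numbers are measured in the fixed basis of the sequence model. The constants in Theorems 2 and 3 are not sharp, and $\delta^*$ is not proposed for practical use. We have not determined whether the extra factor at $\alpha=2s$ is necessary.

## 7. Proofs

### 7.1. Preliminaries

Put $x=\sqrt n\,y$ and $\xi=\sqrt n\,\theta$, and rescale estimators in the same way. Then $x=\xi+z$, and risks are multiplied by $n$. Write $N=2^j$, $N_*=(M^2n)^{1/(1+2\alpha)}$ and $\bar p=p\wedge2$. For $\theta\in B^\alpha_{p,q}(M)$ and $t>0$, Hölder's inequality gives
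$$\|\xi_{j\cdot}\|_p\le N^{1/p}\Big(\frac{N_*}N\Big)^{\alpha+1/2},\qquad \sum_k(\xi_{j,k}^2\wedge t)\le t^{1-\bar p/2}N\Big(\frac{N_*}N\Big)^{\bar p(\alpha+1/2)}.\tag{5}$$
Note that $\bar p(\alpha+\frac12)>1$.

We use three classical inequalities [2]. If a polynomial $f$ has degree at most $m$ and $|f|\le1$ on $[-1,1]$, then:

- $|f'(0)|\le m$ (Bernstein);
- $|f'|\le m^2$ on $[-1,1]$ (Markov);
- $|f(w)|\le|w+\sqrt{w^2-1}|^m$ for complex $w$, with the branch of modulus at least $1$ (Bernstein–Walsh).

*Symmetrization.* Let $f$ have order at most $d$ with $E_0f^2<\infty$, and let $\xi$ have finite support. For fixed $z$, the value $f(z+(b_i\xi_i)_i)$ is a multilinear polynomial of degree at most $d$ in the variables $b_i\in\{0,1\}$. Its values are integrable in $z$ by Cauchy–Schwarz, and hence so are its coefficients. If the $b_i$ are independent Bernoulli$(\epsilon)$, its mean is therefore a polynomial of degree at most $d$ in $\epsilon$.

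*A risk bound.* Let $\delta_i=(1-g_i)x_i$, where $g_i$ is any random variable with $|g_i|\le1$. Put $\mathcal A_i=\{|z_i|\le|\xi_i|/2\}$. On $\mathcal A_i$ we have $|\xi_i|/2\le|x_i|\le3|\xi_i|/2$, and off it $|x_i|<3|z_i|$. Also $E[z_i^2;\mathcal A_i]+\xi_i^2P(\mathcal A_i^c)\le C(\xi_i^2\wedge1)$. Since $\delta_i-\xi_i=(1-g_i)z_i-g_i\xi_i$,
$$E(\delta_i-\xi_i)^2\le C(\xi_i^2\wedge1)+8E[g_i^2x_i^2;\mathcal A_i]+2E[(1-g_i)^2z_i^2;\mathcal A_i^c].\tag{6}$$
The Gaussian tail bound gives
$$E[e^{z^2/4};z^2>v/9]\le\sqrt2e^{-v/36},\qquad E[z^2;z^2>v/9]\le6e^{-v/36}.\tag{7}$$
In particular, for $t\ge1$ the hard threshold rule satisfies
$$E\big(x_i1\{x_i^2>t\}-\xi_i\big)^2\le C(\xi_i^2\wedge t)+12e^{-t/36}.\tag{8}$$
We fix $A=1000$ and $A'=2\cdot10^8$.

### 7.2. Proof of Theorem 1

Put $\tau^2=2\gamma L$. Summing the smaller of $N\tau^2$ and the second bound in (5) gives $nU_n\lesssim N_*L^{2\alpha/(1+2\alpha)}$. Filling one level with coefficients $\xi_i=\tau$ gives the reverse inequality.

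**Lower bound.** Fix $\beta\in(0,1)$. The body $B$ is solid and orthosymmetric. It therefore contains a finitely supported vector whose rescaled version $\xi^*$ satisfies
$$0\le\xi_i^*\le\beta\tau,\qquad \|\xi^*\|^2\ge(1-o(1))\beta^2nU_n .$$
Consider the prior $\xi_i=b_i\sigma_i\xi_i^*$, with independent Bernoulli$(\epsilon)$ variables $b_i$ and uniform signs $\sigma_i$. It is supported on $B$.

Let $x^{(i)}$ be $x$ with its $i$th coordinate negated, and put $\Delta_i(x)=\{\delta_i(x)-\delta_i(x^{(i)})\}/2$. The terms of $\delta_i$ that do not involve $x_i$ cancel. So for fixed $x_i$, $\Delta_i$ has order at most $d-1$ in the other observations. By symmetry and convexity,
$$E[(\delta_i-\xi_i)^2\mid b_i=1]\ge E[(\Delta_i-\xi_i^*)^2\mid b_i=\sigma_i=1].$$
Put $\pi=P(|z_i|\le L^{1/4})$, so that $\pi\to1$. Define
$$G(\epsilon)=\|\xi^*\|^{-2}\sum_i\xi_i^*\,E[\Delta_i\mid b_i=\sigma_i=1,\ |z_i|\le L^{1/4}].$$
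By symmetrization, $G$ is a polynomial of degree at most $d-1$. Jensen's and the Cauchy–Schwarz inequalities give
$$nR(\delta,B)\ge\pi\|\xi^*\|^2\,\epsilon\,(1-G(\epsilon))^2,\qquad 0\le\epsilon\le1 .\tag{9}$$

When $\epsilon=0$ and $b_i=\sigma_i=1$, the likelihood ratio with respect to $P_0$ is $\exp(\xi_i^{*2}/2+\xi_i^*z_i)$. On $\{|z_i|\le L^{1/4}\}$ it is at most $n^{\beta^2\gamma+o(1)}$. Also $\sum_iE_0\Delta_i^2\le\sum_iE_0\delta_i^2\le n^{1-r}$. By Cauchy–Schwarz,
$$G(0)^2\le n^{1-r+\beta^2\gamma+o(1)}\|\xi^*\|^{-2}\le n^{-(1-\beta^2)\gamma+o(1)}\to0 .$$
Bernstein's inequality for $w(1-G(w^2))$, which has degree at most $2d-1$, gives
$$\max_{0\le\epsilon\le1}\epsilon(1-G(\epsilon))^2\ge\frac{(1-G(0))^2}{(2d-1)^2}.$$
Insert this in (9) and let $\beta\uparrow1$.

**Upper bound.** At levels with $2^j>N_*$, use hard thresholding at $A\max(j,L)$. By (5) and (8), these levels contribute $O(N_*L^{(1-p/2)_+})$ uniformly over $B$, and $o(1)$ at the origin.

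Let $J$ be the set of remaining indices, so that $|J|\asymp N_*$. Put $t^2=\tau^2+2\log L$ and
$$V=\{(t/\tau)(nU_n)^{1/2}+|J|^{1/2}\}^2=(1+o(1))nU_n,$$
$$u=\frac1V\sum_{i\in J}\{x_i^2\wedge t^2-E(z^2\wedge t^2)\}.$$
By Anderson's and Minkowski's inequalities, $\bar u=Eu$ lies in $[0,1]$ for all $\theta\in B$.

Define the polynomial $P$ of degree $d-1$ by
$$P(\sin^2\phi)=\frac{\sin(2d-1)\phi}{(2d-1)\sin\phi}.$$
Then $P(0)=1$, and on $[0,1]$ we have $|P|\le1$ and $\sqrt u\,|P(u)|\le1/(2d-1)$. For $i\in J$ set
$$\delta_i=x_i-x_i1\{|x_i|\le t\}P(u).$$
This rule has order at most $d$, and it is separable when $d=1$.

Let $\Omega=\{|u-\bar u|\le L^{-6}\}$. Hoeffding's inequality bounds the probability of $\Omega^c$ by $2\exp(-cN_*L^{-14})$. We always have $|u|\le CL$, so $|P(u)|\le e^{CL\log L}$ by Bernstein–Walsh. The event $\Omega^c$ thus contributes $o(1)$ to all the risks below. On $[-d^{-2},1+d^{-2}]$, the Bernstein–Walsh and Markov inequalities give $|P|\le C$ and $|P'|\le Cd^2$.

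On $\Omega$ it follows that $\sqrt{u_+}\,|P(u)|\le1/(2d-1)+CL^{-3}$. Hence
$$\|\delta_J-\xi_J\|\le\|z_J\|+|P(u)|(Vu_++|J|)^{1/2}\le\|z_J\|+C|J|^{1/2}+(1+o(1))\frac{V^{1/2}}{2d-1}.$$
This gives the stated bound over $B$.

At the origin, $\bar u=0$ and $Eu^2\le CL^2/N_*$. The risk on $J$ is then at most
$$C|J|te^{-t^2/2}+Ct^2|J|d^4Eu^2+o(1)\le Cn^{1-r}L^{-1/2}+CL^7=o(n^{1-r}).$$
So the constraint holds for large $n$. Finally, $s>0$ implies $(1-p/2)_+<2\alpha/(1+2\alpha)$. The remainder term is therefore negligible for fixed $d$. ∎

### 7.3. Proof of Theorem 2

#### 7.3.1. Two preparatory results

**Lemma 1.** *Let $P$ be a polynomial of degree at most $d$ with a zero of order at least $K$ at $0$, where $1\le K\le d$. Put $\epsilon_0=e^{-13}K^2/(4d^2)$. If $|P|\le2$ on $[\epsilon_0,1]$, then $|P(\epsilon_0)|\le1/2$.*

*Proof.* Put $\rho=K^2/d^2\le1$. The map $w=(1+\epsilon_0-2\zeta)/(1-\epsilon_0)$ takes $[\epsilon_0,1]$ onto $[-1,1]$. On the circle $|\zeta|=\rho$ we have $|w-1|\le6\rho$, and hence $|w+\sqrt{w^2-1}|\le1+13\sqrt\rho$. Bernstein–Walsh gives $|P|\le2e^{13K}$ on this circle. The maximum principle for $P(\zeta)/\zeta^K$ now yields
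$$|P(\epsilon_0)|\le2(e^{13}\epsilon_0/\rho)^K\le1/2 .\qquad∎$$

Fix a level with $N\le n$ indices. Under the prior $\Pi_{\epsilon,\mu}$, the $\xi_i$ at this level independently equal $\mu$ with probability $\epsilon$ and $0$ otherwise. All other coefficients vanish.

**Proposition 1.** *For $\gamma\in(0,1]$ there are $\kappa,c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose $\delta\in\mathcal E(h,d)$ and $\sum_iE_0\delta_i^2\le2Nn^{-\gamma}$. Let $(v,\epsilon_1)$ be one of the pairs*
$$(L,\ d^{-2}),\qquad(\lambda,\ (L/(\lambda d))^2),\qquad(L,\ h^{-1})\ \text{ if }h<\infty,\tag{10}$$
*and put $\mu^2=\kappa v$. Then for some $\epsilon\in[c\epsilon_1,1]$, the Bayes risk of $\delta$ under $\Pi_{\epsilon,\mu}$ is at least $N\epsilon\mu^2/16$.*

*Proof.* Choose $\kappa\in(0,1)$ with $\kappa\{3+\log(4/\gamma)\}\le\gamma/4$. With $i$ ranging over the level, put
$$G(\epsilon)=\frac1{N\mu}\sum_iE[\delta_i\mid\xi_i=\mu]=\sum_{k\le d}a_k\epsilon^k .$$
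By Jensen's inequality the Bayes risk is at least $N\epsilon\mu^2(1-G(\epsilon))^2$.

Let $G_i'$ consist of the elements of $G_i\setminus\{i\}$ at this level, and put $\Lambda_l=e^{\mu x_l-\mu^2/2}$. Then
$$E[\delta_i\mid\xi_i=\mu]=E_0\Big[\delta_i\Lambda_i\prod_{l\in G_i'}\{1+\epsilon(\Lambda_l-1)\}\Big].$$
Under $P_0$ the variables $\Lambda_l-1$ are independent and centred, with variance less than $e^{\mu^2}$. Orthogonality and Cauchy–Schwarz give
$$a_k^2\le2n^{-\gamma}\mu^{-2}\binom{h\wedge n}{k}e^{(k+1)\mu^2}.$$

Put $K=\lceil\kappa L/v\rceil$. Since $v\ge L/d$, we have $K\le d$. For $k<K$ we have $kv\le\kappa L$, and so $e^{(k+1)\mu^2}\le n^{2\kappa}$. Using $v\ge\ell\ge1$,
$$\binom{h\wedge n}k\le e^{k\ell}\frac{L^k}{k!}\le e^{k\ell}\Big(\frac4\gamma\Big)^kn^{\gamma/4}\le n^{\gamma/4+\kappa\{1+\log(4/\gamma)\}}.$$
Thus $|a_k|\le(2/\kappa)^{1/2}n^{-\gamma/4}$ for $k<K$. As $K\le L+1$, it follows that $\sum_{k<K}|a_k|\le1/8$ for large $n$.

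Apply Lemma 1 to $P=\sum_{k\ge K}a_k\epsilon^k$. If $|1-G|\le1/4$ throughout $[\epsilon_0,1]$, then $|P|\le2$ there and $P(\epsilon_0)\ge5/8$, which is impossible. So $|1-G(\epsilon)|>1/4$ for some $\epsilon\in[\epsilon_0,1]$. Since $\epsilon_0\ge c(L/(vd))^2$, this proves the claim for the first two pairs.

For the third pair take $\epsilon=1/(2h)$. Given $\xi_i=\mu$, all coefficients in $G_i'$ vanish with probability at least $1/2$. On that event $\delta_i$ has mean $E_0\delta_i\Lambda_i$. By Jensen's inequality, the Bayes risk is at least $N\epsilon\mu^2(1-a_0)^2/2\ge N\epsilon\mu^2/16$. ∎

#### 7.3.2. Completion of the proof

Write $B^\alpha=B^\alpha_{p,q}(M)$. The constants below do not depend on $I$, although the meaning of "large $n$" does. Suppose that, for a large $n$ and some $c_0\le1$,
$$R(\delta,B^\alpha)\le c_0\psi_n(\alpha)\qquad\text{for all }\alpha\in I .$$
We bound $c_0$ from below.

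Fix an interior point $\alpha_0$ of $I$. The number $\Gamma_n(\alpha)$ lies between the largest of $1$ and the terms $v^\alpha\epsilon_1^s$ from (10), and four times that largest value.

If the largest at $\alpha_0$ is $1$, use the last level with $N\le N_*$. The cube $\{|\xi_i|\le1\}$ at this level lies in $B^{\alpha_0}$ and has minimax risk at least $cN$. Hence $c_0\ge c$.

Otherwise let $(v,\epsilon_1)$ give the largest term. This term is at least $1$, so $\epsilon_1\ge L^{-C}$. Take the level with $N\le n^{1/(1+2\alpha_0)}<2N$. Proposition 1 applies with $\gamma=\min\{1,r-2b/(1+2b)\}$ and supplies $\epsilon$ and $\mu$. Define $\alpha_1,\alpha_2$ by
$$N^{\alpha_1+1/2}(2\epsilon)^{1/p}\mu=M\sqrt n,\qquad N^{\alpha_2+1/2}\mu=M\sqrt n .\tag{11}$$
Both equal $\alpha_0+O(L^{-1}\log L)$, so they lie in $I$.

The prior $\Pi_{\epsilon,\mu}$ is supported on $B^{\alpha_2}$. A draw with at most $2\epsilon N$ nonzero entries lies in $B^{\alpha_1}$, and the other draws have total probability at most $e^{-\epsilon N/3}$. Therefore
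$$N\epsilon\mu^2/16\le c_0n\psi_n(\alpha_1)+e^{-\epsilon N/3}n\psi_n(\alpha_2).$$
The last term tends to $0$, while the left side tends to infinity. Use (11) to eliminate $n$, and write $s_1=\alpha_1+\frac12-\frac1p$. We obtain
$$c_0\ge c\Big\{\frac{\mu^{2\alpha_1}\epsilon^{s_1}}{\Gamma_n(\alpha_1)}\Big\}^{2/(1+2\alpha_1)}\ge c'\Big\{\frac{v^{\alpha_1}\epsilon_1^{s_1}}{\Gamma_n(\alpha_1)}\Big\}^{2/(1+2\alpha_1)}.$$

Each term of $\Gamma_n$ whose frequency $\epsilon_1$ is at least $L^{-C}$ changes by a factor $1+o(1)$ between $\alpha_0$ and $\alpha_1$. For $C$ large enough, the remaining terms are at most $1$ throughout $[a,b]$. The last ratio in braces is thus at least $1/4-o(1)$, which proves (2).

For the second statement, let $F_m$ be the set of $\alpha\in[a,b]$ with $R(\delta,B^\alpha)\le(c/2)\psi_n(\alpha)$ for all $n\ge m$. The bodies decrease as $\alpha$ increases, and $\psi_n$ is continuous. If $F_m$ were dense in an open interval, approximation from the left would show that it contains the interval. This contradicts (2). So each $F_m$ is nowhere dense and their union is meagre. The whole argument applies equally to a subsequence. ∎

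### 7.4. Proof of Theorems 3 and 4

#### 7.4.1. Two gates

For an integer $D\ge1$, define the Fejér polynomial $Q_D$, of degree $D-1$, by
$$Q_D(\sin^2\phi)=\Big(\frac{\sin D\phi}{D\sin\phi}\Big)^2 .$$
On $[0,1]$ it satisfies
$$Q_D(0)=1,\qquad0\le Q_D(u)\le\min\{1,(D^2u)^{-1}\},\qquad|Q_D'|\le D^2,\tag{12}$$
the last by Markov's inequality.

**Lemma 2.** *Let $D,k\ge1$ be integers and $0\le\pi\le1/(2D^2)$. There is a polynomial $P$ of degree at most $4k(D-1)$ such that, on $[0,1]$,*
$$0\le P\le1,\qquad uP(u)\le8/D^2,\qquad1-P(u)\le(4D^2|u-\pi|)^{2k}.$$

*Proof.* By (12), $Q_D(\pi)\ge1/2$. So $W=Q_D(u)/Q_D(\pi)-1$ lies in $[-1,1]$, and $|W|\le2D^2|u-\pi|$. Put
$$P(u)=\Pr\{\mathrm{Bin}(2k,W^2)<k\}.$$
A union bound gives $1-P\le\binom{2k}kW^{2k}\le(2|W|)^{2k}$. Bounding the upper tail of the number of failures by its mean gives $P\le2(1-W^2)\le4(1+W)\le8Q_D(u)$. ∎

**Lemma 3.** *Let $0<v<w\le AL$ and $k=\lceil AL/v\rceil$. For a block $\mathcal B$ of $H$ indices, put $m_i=1\{v<x_i^2\le w\}$ and $X=\sum_{i\in\mathcal B}m_ix_i^2$. There is a function $g$ of $x_{\mathcal B}$, of order at most $124\sqrt{kH}$, such that*
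$$|g|\le1,\qquad g=1\ \text{ if }X\le AL,\qquad g^2X\le AL .$$

*Proof.* If $H\le8k$, take $g=1\{X\le AL\}$.

Otherwise put $D=\lfloor\sqrt{H/(2k)}\rfloor$ and $\omega(t)=Q_D(t/H)$. By (12), $\omega(t)\ge1/2$ for $t\le k$, and $\omega(t)\le8k/t$. Let $K=174k$. For $S\subset\mathcal B$ define
$$\varphi(S)=\omega(|S|)^{-K-1}\,1\Big\{\sum_{i\in S}x_i^2\le AL\Big\}\quad\text{if }|S|\le k,$$
and $\varphi(S)=0$ if $|S|>k$. Its Möbius transform $\hat\varphi(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\varphi(S')$ depends only on $x_S$, and $|\hat\varphi(S)|\le2^{|S|+K+1}$. With $t=\sum_{i\in\mathcal B}m_i$, set
$$g=\omega(t)^{K+1}\sum_{S\subset\mathcal B,\ |S|\le K}\hat\varphi(S)\prod_{i\in S}m_i .$$
The order of $g$ is at most $(K+1)(D-1)+K\le124\sqrt{kH}$.

Note that $X\le AL$ forces $t\le k$. If $t\le K$, Möbius inversion therefore gives $g=1\{X\le AL\}$. If $t>K$, the sum has at most $(et/K)^K$ nonzero terms, so
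$$|g|\le\Big(\frac{8k}t\Big)^{K+1}2^{2K+1}\Big(\frac{et}K\Big)^K=\frac{16k}t\Big(\frac{32ek}K\Big)^K\le\frac1t .$$
In this case $g^2X\le w/t\le AL$. ∎

#### 7.4.2. The estimator

At levels with $2^j>n$, let $\delta^*$ be hard thresholding at $Aj$.

At a level with $N=2^j\le n$, replace $h$ by the largest power of two not exceeding $h\wedge N$. Replace $d$ by the minimum of $d$ and this number. In this subsection and the next, $h,d,\ell,\lambda$ refer to the modified values.

Let $\tau^2$ be the largest power of two not exceeding $AL$, and let $v_*$ be the smallest power of two that is at least $A'\lambda$. The variable $v$ runs over $1,2,4,\dots,\tau^2/2$. All blocks are dyadic intervals of the level.

*Low bands.* For $v<v_*$, use the band $(v,2v]$ and blocks of length $h$. Put $k=\lceil12L/\ell\rceil$ and
$$D_v=\max\big\{1,\ \big\lfloor\min\{d/(8k),\ e^{v/80},\ e^{\ell/8}/7\}\big\rfloor\big\}.$$
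If $D_v=1$, the gate is $g=1$. Otherwise let $u$ be the fraction of the block with $x_i^2$ in the band, and let $\pi=\Pr(v<z^2\le2v)$. Then $\pi\le e^{-v/2}\le1/(2D_v^2)$. The gate is $g=P(u)$, with $P$ from Lemma 2.

*High bands.* For $v\ge v_*$, use blocks of length $H_v$, the largest power of two not exceeding $\min\{h,d^2v/(A'L)\}$. This minimum is at least $1$ because $v\ge A'L/d$. The band is $(v,2v]$ as long as $H_v<h$. If $H_v=h$ first occurs at $v=v_1$, then $(v_1,\tau^2]$ is the last band. The gate is given by Lemma 3.

Set $\delta_i^*=(1-g_i)x_i$. Here $g_i=1$ if $x_i^2\le1$, and $g_i=0$ if $x_i^2>\tau^2$. Otherwise $g_i$ is the gate of the band containing $x_i^2$ and the block containing $i$.

Each nonconstant gate has order at most $d/2$, by the choice of $D_v$ and $A'$. Such gates occur only when $d\ge2$. Thus $\delta_i^*$ has order at most $d$. The blocks containing $i$ are nested and have length at most $h$. Hence $\delta^*\in\mathcal E(h,d)$.

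#### 7.4.3. The risk at one level

For the vector $\xi$ of coefficients at this level, define
$$\Phi(v,\epsilon)=v\min\{N\epsilon,\ (2\|\xi\|_p/\sqrt v)^p\},\qquad\epsilon_v=\Big(\frac L{d\max(v,\lambda)}\Big)^2+e^{-v/(8A')}.$$
For $p=\infty$, the $p$th power is $0$ if its base is at most $1$, and $\infty$ otherwise.

**Proposition 2.** *The risk of $\delta^*$ at this level is at most*
$$C\Big\{\frac1n+\sum_i(\xi_i^2\wedge1)+\sum_v\Phi(v,\epsilon_v)+1\{p<2\}\,\Phi(L,1/h)\Big\}.$$

*Proof.* Apply (6). The ranges $x_i^2\le1$ and $x_i^2>\tau^2$ contribute only to the first two terms of the bound, by (7).

For a band $(v,w]$ and one of its blocks $\mathcal B$, define $X$ as in Lemma 3, and put
$$Y=\sum_{i\in\mathcal B}\big(w\wedge\tfrac94\xi_i^2\big)1\{\xi_i^2>4v/9\},\qquad Z=\sum_{i\in\mathcal B}z_i^21\{z_i^2>v/9\}.$$
The quantity $Y$ is not random. Splitting according to $\mathcal A_i$ shows that $X\le Y+9Z$. It also shows that this band and block contribute at most
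$$8E\min(g^2X,Y)+2E(1-g)^2Z\tag{13}$$
to the last two terms of (6). When $w=2v$, the sum of $Y$ over the blocks is at most $2v(2\|\xi\|_p/\sqrt v)^p$.

*Low bands.* Lemma 2 gives $g^2X\le16vh/D_v^2$, and this also holds when $D_v=1$. We claim that $D_v^{-2}\le C\epsilon_v$. If $\lambda=L/d$, then $\epsilon_v\ge c$ because $v\le2A'\lambda$. If $\lambda=\ell$, the claim follows from $v\le2A'\ell$ and
$$D_v^{-2}\le C\{(k/d)^2+e^{-v/40}+e^{-\ell/4}\}.$$
The first term of (13), summed over blocks, is therefore at most $C\Phi(v,\epsilon_v)$.

The second term vanishes if $D=D_v$ equals $1$, so suppose $D\ge2$. Distinguishing which of $|u-Eu|$ and $|Eu-\pi|$ is larger, we get from Lemma 2
$$(1-g)^2\le\min\{1,\Xi\}+8D^2|Eu-\pi|,\qquad\Xi=(8D^2|u-Eu|)^{2k}.$$
Hoeffding's inequality gives $E|u-Eu|^{2k}\le(k/h)^k$. Since $D\ge2$, we have $\ell\ge2$, and hence $k/h\le26e^{-\ell}$. Consequently
$$E\,\Xi\le(64D^4k/h)^k\le e^{-k\ell/2}\le n^{-6}.$$
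The probability that $(\xi_i+z)^2$ falls in the band is an even function of $\xi_i$, with second derivative bounded by $2$. Thus $|Eu-\pi|\le h^{-1}\sum_{\mathcal B}(\xi_i^2\wedge1)$. By Cauchy–Schwarz and (7),
$$E(1-g)^2Z\le2hn^{-3}+48\,e^{v/40-v/36}\sum_{i\in\mathcal B}(\xi_i^2\wedge1).$$
The exponential factor is summable over $v$, and there are $O(\log L)$ bands.

*High bands.* Here $H_ve^{-v/36}\le he^{-\ell}\le L$. By (7), $Ee^{Z/4}\le n^{\sqrt2}$, and so $EZ\le CL$.

If $Y\le AL/2$, then $g=1$ unless $Z>AL/18$. In that case
$$E(1-g)^2Z\le4E[Z;Z>AL/18]\le32n^{\sqrt2-A/144}\le32n^{-5}.$$
If $Y>AL/2$, then $E(1-g)^2Z\le CL\le C\min(L,Y)$. Together with $g^2X\le AL$, this bounds (13) by $C\min(L,Y)+Cn^{-5}$ in both cases.

When $H_v<h$, we have $L/H_v\le2A'v\epsilon_v$. The band then contributes at most $C\Phi(v,\epsilon_v)+CNn^{-5}$.

*The last band.* For $(v_1,\tau^2]$, it remains to bound $\min\{NL/h,\sum_{\mathcal B}Y\}$. If $p<2$, then $\sum Y\le CL^{1-p/2}\|\xi\|_p^p$, which gives $C\Phi(L,1/h)$.

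If $p\ge2$, then $\sum Y\le Cv_1(2\|\xi\|_p/\sqrt{v_1})^p$. It suffices to show that $L/(v_1h)\le C\epsilon_{v_1}$. There are three cases.

- If $v_1>v_*$, this follows from $d^2v_1/(2A'L)<h$.
- If $v_1=v_*$ and $\lambda=L/d$, it follows from $h\ge d$ and $v_1\le2A'L/d$.
- If $v_1=v_*$ and $\lambda=\ell$, then $L/(v_1h)\le\min(1,L/h)\le(e+1)e^{-\ell}$, and $v_1\le2A'\ell$. ∎

#### 7.4.4. Summation over levels

We return to the original $h,d,\lambda$. Proposition 2 and (8) give $R(\delta^*,0)\le C/n$.

Put $n_1=n^{1/(2+4\alpha)}$. Since $|\delta_i^*-x_i|\le\tau$, the levels with $N<n_1$ contribute $O(Ln_1)=o(N_*)$. By (5) and (8), the levels with $N>n$ also contribute $o(N_*)$.

Consider the levels with $n_1\le N\le n$. There the modified values of $h$, $d$ and $\lambda$ are at least constant multiples of $h'=h\wedge n_1$, $d'=d\wedge n_1$ and $\lambda$, respectively. So Proposition 2 holds at all these levels with $h',d',\lambda$, for a constant depending on $\alpha$.

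By (5), the terms $\xi_i^2\wedge1$ sum to $O(N_*)$. For fixed $v$ and $\epsilon$,
$$\sum_j\Phi(v,\epsilon)\le v\sum_{N=2^j}N\min\Big\{\epsilon,\ \big(2v^{-1/2}(N_*/N)^{\alpha+1/2}\big)^p\Big\}\le CN_*(v^\alpha\epsilon^s)^{2/(1+2\alpha)}.$$
For the last step, split the sum at $N=N_*(2v^{-1/2}\epsilon^{-1/p})^{2/(1+2\alpha)}$. Both parts are geometric because $s>0$. We conclude that
$$nR(\delta^*,\theta)\le CN_*\Big[1+\big(L^\alpha h'^{-s}\big)^{2/(1+2\alpha)}+\sum_v\Big\{v^\alpha\Big(\frac L{d'\max(v,\lambda)}\Big)^{2s}\Big\}^{2/(1+2\alpha)}\Big]+o(N_*),\tag{14}$$
where $C$ does not depend on $M$.

The summands with $v\le\lambda$ increase geometrically. Those with $v>\lambda$ form a geometric sequence, which is nonconstant unless $\alpha=2s$. For $\alpha\ne2s$, the sum is therefore bounded by a constant times its values at $v=\lambda$ and $v=L$. Any term in which $h'<h$ or $d'<d$ is $o(1)$. This proves (3).

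If $\alpha=2s$, there are $O(\log(eL/\lambda))$ equal summands with $v>\lambda$. This gives the last statement of Theorem 3.

For Theorem 4, note that (14) uses the bound $2^{js}\|\theta_{j\cdot}\|_p\le M$ only for $2^j\ge n_1$. If $q<\infty$ and $\theta$ is fixed, then for any $M'>0$ this bound holds with $M'$ in place of $M$ once $n$ is large. Hence
$$\limsup_nR(\delta^*,\theta)/\psi_n(\alpha)\le CM'^{\,2/(1+2\alpha)}.$$
Let $M'\downarrow0$. ∎

### 7.5. Proof of Corollary 1

Sufficiency follows from Theorem 3, except at $\alpha=2s$. In that case take $\alpha'\in I$ with $\alpha'<\alpha$. Then $\alpha'>2s'$, where $s'=\alpha'+\frac12-\frac1p$. Boundedness of $\Gamma_n(\alpha')$ gives $d\gtrsim L^{\alpha'/(2s')}$, and this exponent exceeds $1$. So the enlarged last term of $\Gamma_n(\alpha)$ tends to $0$.

For necessity, suppose $\Gamma_n(\alpha')$ is unbounded for some $\alpha'\in I$. Each term of $\Gamma_n$ has the form $(v\epsilon_1)^\alpha\epsilon_1^{1/2-1/p}$. Pass to a subsequence along which one term diverges at $\alpha'$, and along which $v\epsilon_1$ stays on one side of $1$. That term then diverges for every $\alpha$ on one side of $\alpha'$. Choose a compact interval $[a,b]\subset I$ on that side.

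An estimator that is rate-optimal throughout $I$ is rate-optimal at some index larger than $b$. It therefore satisfies the hypothesis of Theorem 2. Along the subsequence its maximum risk is $o(\psi_n(\alpha))$ for every $\alpha\in[a,b]$. This contradicts the second statement of Theorem 2.

For $p=2$ we have $s=\alpha$ and $L/d^2\le L^2/(d^2\lambda)$. If $h<L$, then $\lambda\le2L/d$, so $L/h\le2L^2/(d^2\lambda)$. This proves (4). The minimum in (4) is bounded exactly when $L^2/(d^2\ell)$ is bounded, which gives (i).

For $h=\infty$ we have $\lambda\asymp L$ and $\Gamma_n(\alpha)\asymp1+L^\alpha d^{-2s}$, which gives (ii). ∎

## References

[1] P.J. Bickel, Minimax estimation of the mean of a normal distribution subject to doing well at a point, in: Recent Advances in Statistics, Academic Press, 1983, pp. 511–528.

[2] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.

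[3] L.D. Brown, M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[4] L.D. Brown, M.G. Low, L.H. Zhao, Superefficiency in nonparametric function estimation, Ann. Statist. 25 (1997) 2607–2625.

[5] T.T. Cai, Adaptive wavelet estimation: a block thresholding and oracle inequality approach, Ann. Statist. 27 (1999) 898–924.

[6] T.T. Cai, On information pooling, adaptability and superefficiency in nonparametric function estimation, J. Multivariate Anal. 99 (2008) 421–436.

[7] T.T. Cai, Minimax and adaptive inference in nonparametric function estimation, Statist. Sci. 27 (2012) 31–50.

[8] T.T. Cai, H.H. Zhou, A data-driven block thresholding approach to wavelet estimation, Ann. Statist. 37 (2009) 569–595.

[9] D.L. Donoho, I.M. Johnstone, Minimax estimation via wavelet shrinkage, Ann. Statist. 26 (1998) 879–921.

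[10] P. Hall, G. Kerkyacharian, D. Picard, Block threshold rules for curve estimation using kernel and wavelet methods, Ann. Statist. 26 (1998) 922–942.

[11] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[12] S.B. Hopkins, Statistical Inference and the Sum of Squares Method, Ph.D. thesis, Cornell University, 2018.

[13] D. Kunisky, Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing, arXiv:2403.07862.

[14] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

[15] G.G. Lorentz, Approximation by incomplete polynomials (problems and results), in: Padé and Rational Approximation, Academic Press, 1977, pp. 289–302.

[16] M. Minsky, S. Papert, Perceptrons, MIT Press, 1969.

[17] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4 (1994) 301–313.

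[18] A.A. Sherstov, Algorithmic polynomials, arXiv:1801.04607.

[19] C.-H. Zhang, General empirical Bayes wavelet methods and exactly adaptive minimax estimation, Ann. Statist. 33 (2005) 54–100.
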